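\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\X{\mathcal{X}}
\def\e{\mathbf{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Estimating Substitution and Indel Rates\\ in Repetitive Genomes from Noisy Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the substitution rate and the insertion--deletion (indel) rate between two genomes from $N$ unassembled noisy reads of length $L$ from each. The source genome has length $G$ and is arbitrary, except that a fixed fraction of its adjacent letters must differ. Mutations and sequencing errors are i.i.d.\ substitutions and indels, with unknown rates bounded away from saturation and the same error rates for both genomes. When insertions and deletions are equally frequent and $C\log G\le L\le G$, we give a polynomial-time estimator with mean squared error $O\bigl(G/(N^2L)+1/N+(\log G)/G\bigr)$. This is minimax optimal within a factor $O(\log G)$ when $L=O(\log G)$. For $C\log G\le L=o(G)$, consistent estimation is possible exactly when $N^2L/G\to\infty$. Unequal insertion and deletion mutation rates can be estimated with the same error if the two genome lengths and the sequencing indel rate are known. The constants come from a compactness argument and are not explicit.
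\end{abstract}

\section{Introduction}
Related genomes differ by substitutions and by insertions and deletions (indels), and the rates of these events measure how far the genomes have diverged. Often the only data are unassembled reads, which contain errors of the same kinds. Repeats add a further difficulty, since two reads can look alike without coming from corresponding places. We ask whether the rates can still be recovered, and from how many reads.

Most alignment-free estimators treat substitutions only. Mash \cite{mash} and the analysis in \cite{blanca} are designed for sequences with few repeats. The estimators in \cite{wu,gift} allow repeated $k$-mers, and Skmer \cite{skmer} corrects for low coverage and sequencing errors. Rathore and Kashyap \cite{rk} posed the problem for a fixed, arbitrary genome seen through noisy reads. They give a guarantee for a $1$-mer estimator, which needs a skewed nucleotide composition, and they test a large-$k$ estimator by simulation. They ask for an estimator that works across sequence types, and for an extension to indels in both mutation and sequencing.

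Less is known about indels. Hera et al.\ \cite{hera} give closed-form estimators of the substitution, insertion and deletion rates, with concentration bounds. They use statistics of the two complete strings, including the count of one nucleotide, whose mean says nothing about substitutions when the composition is uniform. Likelihood methods go back to the TKF91 model \cite{tkf}. Their consistency is studied in \cite{agm} for random, fully observed sequences, where the case of equal insertion and deletion rates is only partly resolved. Identifiability from many independent descendants is studied in \cite{xue}. We know of no earlier error bound for indel rates that applies to reads or that holds uniformly over repetitive genomes.

We prove such a bound. Our only assumption on the genome is that a fixed fraction of its adjacent letters differ. Suppose that insertions and deletions are equally frequent, that all rates are bounded away from saturation, and that $C\log G\le L\le G$. Theorem~\ref{thm:main} then gives mean squared error
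\[
O\left(\frac{G}{N^2L}+\frac1N+\frac{\log G}{G}\right)
\]
for the substitution and indel rates, without knowledge of the common sequencing error rates. The quantity $N^2L/G$ is the order of the number of pairs of reads, one from each genome, that truly overlap. Thus a large constant number of true overlaps suffices for any fixed accuracy, however many false overlaps the repeats create. Theorem~\ref{thm:three} covers unequal insertion and deletion rates when the genome lengths and the sequencing indel rate are known. Theorem~\ref{thm:lower} gives lower bounds, and shows that the assumptions on the genome and on the read length cannot be dropped.

The estimator mutates the reads of the first genome further, until they resemble those of the second. It compares short-word frequencies and the outcomes of four overlap tests. The analysis has three parts.
\begin{enumerate}
\item Word frequencies distinguish two parameter values unless the genome is locally uncorrelated or locally exchangeable, in a sense made precise below.
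\item On those genomes, an overlap test distinguishes suitable parameter values that are far apart.
\item The mutation channels form a commutative semigroup. A small undetected error in the parameters could therefore be repeated until it became a large undetected error. This turns the first two parts into a rate of convergence.
\end{enumerate}

Several ingredients have precedents. Commutation of mutation and sequencing noise is the reason that the $1$-mer estimator of \cite{rk} does not need the error rate. M\"obius generating functions for indel channels are familiar from trace reconstruction \cite{dos,np}. Block sums that tolerate indels are used in \cite{dr,hpp}. Matching simulated statistics to observed ones is the principle of indirect inference \cite{gmr}, and deliberately adding noise appears in \cite{simex}.

Section~\ref{sec:prelims} defines the model. Section~\ref{sec:kmer} determines when word frequencies can fail, and Section~\ref{sec:est} describes the estimator. Section~\ref{sec:analysis} bounds its error, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} lists what remains open.

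\section{Notation and Preliminaries}\label{sec:prelims}
Let $\A=\{\mathrm A,\mathrm C,\mathrm G,\mathrm T\}$. Let $\chi_1,\chi_2,\chi_3:\A\to\{\pm1\}$ encode the three ways to split $\A$ into two pairs. Any two distinct letters are separated by exactly two of these splits. We write $\sigma^n u=(u_{n+1},u_{n+2},\dots)$ and identify a circular string with its periodic extension. For a circular string $x$, let $\mu_x$ be the law of $\sigma^z x$ with $z$ uniform. This law is stationary, and its marginals are the $k$-mer frequencies of $x$. We write $\mu(H)$ for the mean of a function $H$ under $\mu$. Logarithms are natural.

A \emph{channel} with rates $(p,d,\iota)$ independently replaces each input letter by a block. With probability $d$ the block is empty. Otherwise it begins with the input letter, changed to each other letter with probability $p/3$, and continues with $j\ge0$ uniform letters with probability $(1-\iota)\iota^j$. On a one-sided input, such a run of uniform letters is also inserted at the start. The channel is \emph{balanced} if $\iota=d$. We write $Wu$ for the random output of a channel $W$ on input $u$, and $\mu W$ for the output law when the input has law $\mu$.

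We use the coordinates
\begin{equation}\label{eq:coords}
\gamma=(1-\iota)\Bigl(1-\frac{4p}{3}\Bigr),\qquad \tau=\frac{d}{1-d},\qquad \kappa=\frac{1-\iota}{1-d}.
\end{equation}
Substitution at rate $p$ is the same as replacement by a uniform letter with probability $4p/3$. Since geometric laws are memoryless, $V=Wu$ can be generated from i.i.d.\ \emph{steps} $(\xi_m,I_m)$ and a \emph{pointer} $Z_m=\xi_1+\dots+\xi_m$. If $I_m=1$, then $V_m$ is a copy of $u_{Z_m}$. If $I_m=0$, it is a fresh uniform letter. Here $\xi_m=0$ with probability $\iota$, and otherwise $\xi_m$ is geometric with mean $1+\tau$. Copying requires $\xi_m\ge1$. The law of a step is given by
\begin{equation}\label{eq:step}
\psi(z):=\E z^{\xi}=1-\frac{\kappa(1-z)}{1+\tau(1-z)},\qquad \E[Iz^{\xi}]=\frac{\gamma z}{1+\tau(1-z)}.
\end{equation}
A balanced channel has $\kappa=1$, $\E\xi=1$ and $\Var\xi=2\tau$.

\subsection{Problem Statement}
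The source $x$ is a fixed circular string of length $G$. The circular string $y$ is its output under a mutation channel with rates $(p,d,\iota)$. A \emph{read} of $x$ consists of the first $L$ output letters of a sequencing channel applied to $\sigma^z x$, with $z$ uniform. Reads of $y$ are defined in the same way, and arbitrarily if $y$ is empty. Without indels, this is the model of \cite{rk}. Given $N$ independent reads of each string, we want to estimate the mutation rates. The coverage is $c=NL/G$.

Fix $\delta\in(0,1/2)$. We make three assumptions.
\begin{enumerate}
\item[(A1)] $x_i\ne x_{i+1}$ for at least $\delta G$ positions $i$.
\item[(A2)] In both channels, the substitution rate is at most $3/4-\delta$, and the insertion and deletion rates are at most $1-\delta$.
\item[(A3)] The sequencing channel is balanced, and is the same for $x$ and $y$.
\end{enumerate}
The estimator is given $\delta$ and $G$. Unless stated otherwise, constants depend only on $\delta$.

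\subsection{Concentration Inequalities}
We use three standard bounds.
\subsubsection{Hoeffding's lemma \cite{hoeffding}}
If $Y\in[-1,1]$, then $\E e^{a(Y-\E Y)}\le e^{a^2/2}$ for all real $a$.
\subsubsection{McDiarmid's inequality \cite{mcdiarmid}}
Let $Y$ be a function of $n$ independent variables that changes by at most $a$ when one variable changes. Then $\Pr(Y\le\E Y-t)\le\exp(-2t^2/(na^2))$.
\subsubsection{Square roots}
For $a,b\ge0$ we have $(\sqrt a-\sqrt b)^2\le|a-b|$ and $b(\sqrt a-\sqrt b)^2\le(a-b)^2$. Hence every $Y\ge0$ with positive mean satisfies
\begin{equation}\label{eq:sqrt}
\E\bigl(\sqrt Y-\sqrt{\E Y}\bigr)^2\le\Var Y/\E Y.
\end{equation}

\section{What $k$-mer Frequencies Determine}\label{sec:kmer}
\subsection{Composing channels}
\begin{lemma}\label{lem:comp}
The channel $(\gamma,\tau,\kappa)$ followed by the channel $(\gamma',\tau',\kappa')$ is the channel $(\gamma\gamma',\tau+\kappa\tau',\kappa\kappa')$.
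\end{lemma}
\begin{proof}
Successive steps of the second channel consume disjoint runs of steps of the first, so the composite steps are i.i.d. An intermediate letter is copied at most once. Thus the output letters not copied from the original input are independent and uniform.

The composite advance has generating function $\psi_2\circ\psi$, where $\psi_2$ belongs to the second channel. It has the claimed form because $1/(1-\psi(z))=\kappa^{-1}(1/(1-z)+\tau)$. A composite step is a copy when the second channel copies and the last step it consumed was a copy. The corresponding generating function is
\[
\frac{\gamma z}{1+\tau(1-z)}\cdot\frac{\gamma'}{1+\tau'(1-\psi(z))}=\frac{\gamma\gamma' z}{1+(\tau+\kappa\tau')(1-z)}.\qedhere
\]
\end{proof}

We index balanced channels by $\theta=(\alpha,\tau)$, where $\alpha=-\log\gamma$, and write $W_\theta$, $\gamma_\theta$ and $\tau_\theta$. The parameter set is
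\[
\Gamma=\{(\alpha,\tau):\tau\ge0,\ \alpha\ge\log(1+\tau)\},\qquad \Gamma_a=\Gamma\cap[0,a]^2 .
\]
By Lemma~\ref{lem:comp}, $W_\theta$ followed by $W_{\theta'}$ is $W_{\theta+\theta'}$. Fix an integer $D\ge1$ such that $\Gamma_D$ contains every balanced channel allowed by (A2). From now on, $\eta\in\Gamma_D$ is the parameter of the sequencing channel.

On each $\Gamma_a$, the steps have uniformly exponential tails, and their law is Lipschitz in $\theta$ in total variation. In particular, $\mu W_\theta$ is jointly continuous in $(\mu,\theta)$ for the weak topology. The stationary laws form a compact set in this topology.

\subsection{Correlations with geometric gaps}
For a balanced channel, define the stochastic matrix $P_\tau(m,n)=\Pr(Z_m=n\mid I_m=1)$, for $m,n\ge1$. From \eqref{eq:step},
\begin{equation}\label{eq:P}
\sum_n P_\tau(m,n)z^{n-1}=\frac{\psi(z)^{m-1}}{1+\tau(1-z)},\qquad
\sum_{m,n}P_\tau(m,n)q^{m-1}z^{n-1}=\frac1{1-qz+\tau(1-q)(1-z)}.
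\end{equation}
So $P_\tau$ is symmetric. Let $g_w$ be the geometric law on $\{1,2,\dots\}$ with mean $w\ge1$. Setting $q=1-1/w$ gives $g_wP_\tau=g_{w+\tau}$. Comparing coefficients of $q$ then gives $P_\tau P_{\tau'}=P_{\tau+\tau'}$.

Let $\chi$ be one of the three splits, and let $V=W_\theta u$. A product of values of $\chi$ at distinct output positions has conditional mean zero unless all those letters are copies. Therefore, for $m_1,\dots,m_j\ge1$,
\begin{equation}\label{eq:prod}
\E\prod_{i=1}^j\chi(V_{m_1+\dots+m_i})=\gamma^j\sum_{n_1,\dots,n_j\ge1}\ \prod_{i=1}^jP_\tau(m_i,n_i)\,\chi(u_{n_1+\dots+n_i}).
\end{equation}
For a stationary law $\mu$, with $U\sim\mu$ and $j\ge2$, put
\[
R_\mu(n_1,\dots,n_{j-1})=\E\bigl[\chi(U_1)\chi(U_{1+n_1})\cdots\chi(U_{1+n_1+\dots+n_{j-1}})\bigr].
\]
Let $J_\mu(w_1,\dots,w_{j-1})$ be the mean of $R_\mu$ over independent gaps $n_i\sim g_{w_i}$. Then \eqref{eq:prod} gives
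\begin{equation}\label{eq:J}
J_{\mu W_\theta}(w_1,\dots,w_{j-1})=e^{-j\alpha}J_\mu(w_1+\tau,\dots,w_{j-1}+\tau).
\end{equation}
Thus $\alpha$ rescales $J_\mu$ and $\tau$ translates it.

\subsection{The exceptional genomes}
\begin{lemma}\label{lem:rigid}
Let $\mu$ be stationary, and suppose that $\mu W_\theta=\mu W_{\theta'}$ for distinct $\theta=(\alpha,\tau)$ and $\theta'=(\alpha',\tau')$ in $\Gamma$. For each split $\chi$, the following hold.
\begin{enumerate}
\item[(a)] If $\alpha=\alpha'$, the sequence $(\chi(U_i))_{i\ge1}$ is exchangeable.
\item[(b)] If $\alpha\ne\alpha'$, then $\E[\chi(U_i)\chi(U_j)]=0$ for all $i\ne j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $J=J_\mu$, $R=R_\mu$ and $t=|\tau-\tau'|$.

(a) Here $t>0$. By \eqref{eq:J}, $J(w+t\mathbf 1)=J(w)$ whenever all coordinates of $w$ are large. For two such vectors $w,w'$ and every integer $m\ge0$,
\[
J(w)-J(w')=J(w+mt\mathbf 1)-J(w'+mt\mathbf 1).
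\]
The right side tends to zero as $m\to\infty$, because $|R|\le1$ and the laws $g_{w_i+mt}$ and $g_{w_i'+mt}$ approach each other in total variation. So $J$ equals a constant $a$ on an open set. With $q_i=1-1/w_i$, the power series $\sum_n(R(n)-a)\prod_iq_i^{n_i-1}$ vanishes on an open set, and hence $R\equiv a$. The mean of a product of distinct $\chi(U_i)$ therefore depends only on the number of factors. These means determine the joint law, which is thus exchangeable.

(b) Take $j=2$. It suffices to show that $J\equiv0$. If $t=0$, this follows from \eqref{eq:J} and analyticity, so let $t>0$. With $q=1-1/w$, the series $J(w)=(1-q)\sum_nR(n)q^{n-1}$ is analytic where $|q|<1$, that is, on $\re w>1/2$. Since $1-|q|^2=(2\re w-1)/|w|^2$, we have $|J(w)|\le2|w|$ on $\re w\ge1$.

By \eqref{eq:J} and analytic continuation, $J(w+t)=e^{\beta t}J(w)$ for some real $\beta\ne0$. So $e^{-\beta w}J(w)$ has period $t$ and extends to an entire function. Its bound on the strip $1\le\re w\le1+t$ shows that it grows at most linearly. By Liouville's theorem it is affine, and being periodic it is constant. Hence $J(w)=ae^{\beta w}$ with $a$ real.

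The sequence $R$, with $R(0)=1$, is positive definite. By Herglotz's theorem, the function
\[
1+2\sum_{n\ge1}R(n)q^n=1+2(w-1)J(w)
\]
has nonnegative real part for $|q|<1$. At $w=1+\mathrm iv$, this says that $1-2ae^\beta v\sin(\beta v)\ge0$ for all real $v$. This forces $a=0$.
\end{proof}

\section{An Estimator with Access Only to Noisy Reads}\label{sec:est}
In this section the mutation channel is balanced, with parameter $\theta\in\Gamma_D$. We assume $L\le G$, and we discard reads if necessary so that $N\le G$. Put $N_0=\lfloor N/2\rfloor$. We set aside $N_0$ reads of $x$ as \emph{reference reads}. Another $N_0$ reads of $x$, and $N_0$ reads of $y$, are the \emph{query reads}.

\subsection{Features}
Put $k_0=30$. A \emph{feature} is a function $F(v)\in[-1,1]$ of the first $k_0$ letters of $v$. We write $F_m(v)=F(\sigma^mv)$ and $F^\vartheta(u)=\E F(W_\vartheta u)$. In the next two displays, $\gamma=\gamma_\vartheta$ and $\tau=\tau_\vartheta$.

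The \emph{letter feature} is $F(v)=\chi_1(v_1)$. By \eqref{eq:prod},
\begin{equation}\label{eq:F1}
F^\vartheta(u)=\gamma\sum_ag_{1+\tau}(a)\chi_1(u_a),\qquad |F^\vartheta|\le\gamma.
\end{equation}

Define $f$ by $\sum_{m}f(m)z^{m-1}=((1-z)/2)^{28}$, and let $f_\tau=fP_\tau$. The three \emph{pair features}, one for each split $\chi$, are $F(v)=\chi(v_1)\sum_{m=1}^{29}f(m)\chi(v_{1+m})$. They satisfy
\begin{equation}\label{eq:F2}
F^\vartheta(u)=\gamma^2\sum_ag_{1+\tau}(a)\chi(u_a)\sum_nf_\tau(n)\chi(u_{a+n}),\qquad |F^\vartheta|\le(1+\tau)^{-28}.
\end{equation}
To see the bound, note from \eqref{eq:P} that $f_\tau$ has generating function $((1-\psi(z))/2)^{28}/(1+\tau(1-z))$. The coefficients of $(1-\psi)/2$ have absolute sum $1/(1+\tau)$, and those of $1/(1+\tau(1-z))$ have absolute sum $1$. The same formula gives
\begin{equation}\label{eq:f}
\sum_nf_\tau(n)=0,\qquad f_\tau(1)=2^{-28}(1+\tau)^{-29}.
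\end{equation}
So on every input, a large $\alpha$ nearly erases the letter feature, and a large $\tau$ nearly erases the pair features.

\subsection{Overlap tests}
Given a feature $F$ and an integer $Q\ge4$, set
\[
T=Q^{12},\qquad B=Q^{18},\qquad\lambda=Q^{-14},\qquad M=\lceil\log G\rceil.
\]
For sequences $v$ and $r$, define
\[
a_m(r)=\lambda\sum_{m-T<m'\le m+T}F_{m'}(r),\qquad X(v,r)=\sum_{T\le m<B}\bigl(a_m(r)F_m(v)-k_0a_m(r)^2\bigr).
\]
The score $X$ depends only on the first $2B$ letters of each sequence, and $|X|\le B$. We say that $v$ \emph{hits} a read $r$ if there are integers
\begin{equation}\label{eq:offsets}
0\le o_0\le\dots\le o_{M-1}\le\min\{o_0+2MB,\ L-2B\}
\end{equation}
such that
\begin{equation}\label{eq:hit}
\sum_{i=0}^{M-1}X(\sigma^{iB}v,\sigma^{o_i}r)\ge MQ^3/4.
\end{equation}
The \emph{overlap test} for $(F,Q)$ is the indicator that $v$ hits some reference read. For each $o_0$, the best offsets can be found by dynamic programming.

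\subsection{Matching re-mutated reads}
The integers $K,Q_1,Q_2,D'$ will be chosen in Proposition~\ref{prop:sep}. Let $\mathcal H$ consist of the following tests:
\begin{itemize}
\item for each word in $\A^K$, the indicator that $v$ begins with that word;
\item the overlap test for the letter feature, with $Q=Q_1$;
\item the overlap tests for the three pair features, with $Q=Q_2$.
\end{itemize}
All these tests depend only on the first $\ell=O(\log G)$ letters of $v$.

Let $\Lambda=G^{-2}\mathbb Z^2$. For each $\phi\in\Gamma_{D+D'}\cap\Lambda$, pass each query read through $W_\phi$ to produce $\ell$ letters, and apply the tests. If the read runs out first, record zero for every test. Let $\widehat\Psi_x(\phi)\in\mathbb R^{\mathcal H}$ be the vector of square roots of the success frequencies among the query reads of $x$. Define $\widehat\Psi_y(\phi)$ in the same way.

For a vector-valued function $Y$, put $\|Y\|_S^2=G^{-4}\sum_{\phi\in S\cap\Lambda}|Y(\phi)|^2$. The estimator is
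\begin{equation}\label{eq:est}
\widehat\theta=(\widehat\alpha,\widehat\tau)\in\operatorname*{arg\,min}_{\theta'\in\Gamma_D\cap\Lambda}\bigl\|\widehat\Psi_y-\widehat\Psi_x(\theta'+\cdot)\bigr\|_{\Gamma_{D'}},
\qquad \widehat d=\frac{\widehat\tau}{1+\widehat\tau},\qquad \widehat p=\frac34\bigl(1-(1+\widehat\tau)e^{-\widehat\alpha}\bigr).
\end{equation}
It does not use $\eta$. There are $O(G^4)$ grid points, so it runs in randomized polynomial time.

Given the reference reads, define
\[
\Psi_h(\phi)=\sqrt{(\mu_xW_{\eta+\phi})(h)},\qquad\Psi=(\Psi_h)_{h\in\mathcal H}.
\]
We will show that $\widehat\Psi_x$ is close to $\Psi$ and that $\widehat\Psi_y$ is close to $\Psi(\theta+\cdot)$. The main task is to show that $\Psi$ is not close to any of its own translates.

\section{Performance Analysis}\label{sec:analysis}
\begin{theorem}\label{thm:main}
For every $\delta\in(0,1/2)$ there are constants $C,K,Q_1,Q_2,D'$ with the following property. Assume (A1)--(A3), and let the mutation channel be balanced. If $G,N\ge2$ and $C\log G\le L\le G$, then the estimator \eqref{eq:est} satisfies
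\begin{equation}\label{eq:main}
\E\bigl[(\widehat p-p)^2+(\widehat d-d)^2\bigr]\le C\left(\frac{G}{N^2L}+\frac1N+\frac{\log G}{G}\right).
\end{equation}
\end{theorem}

By increasing $C$, we may assume throughout that $G$ is large. Discarding reads beyond the first $G$ changes the right side by at most a constant factor.

\subsection{False hits}
\begin{lemma}\label{lem:false}
Let $Q$ exceed a suitable absolute constant, and suppose that $\sup|F^\vartheta|\le Q^{-9}$. For every input $u$ and every set of reference reads, the overlap test accepts $W_\vartheta u$ with probability at most $G^{-3}$.
\end{lemma}
\begin{proof}
Fix a reference read and offsets, and let $V=W_\vartheta u$. The score in \eqref{eq:hit} has the form $\sum_{m<MB}(a_mF_m(V)-k_0a_m^2)$ with deterministic $a_m$.

Given the first $m$ steps and output letters, $F_m(V)$ has mean $F^\vartheta(\sigma^{Z_m}u)$. Let $Y_m$ be $F_m(V)$ minus this mean. Along each residue class modulo $k_0$, the $Y_m$ are martingale differences. H\"older's inequality over the classes, followed by Hoeffding's lemma, gives
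\[
\E\exp\Bigl(\sum_ma_mY_m\Bigr)\le\exp\Bigl(\frac{k_0}2\sum_ma_m^2\Bigr).
\]
Also $|a_m|Q^{-9}\le k_0a_m^2/2+1/B$. So the exponential of the score has mean at most $e^M$, and \eqref{eq:hit} has probability at most $e^{M-MQ^3/4}$.

There are at most $G$ reference reads. For each, at most $L\binom{2MB+M}{M}\le G(3eB)^M$ sequences satisfy \eqref{eq:offsets}. For large $Q$, the union bound is at most $G^2e^{-5M}\le G^{-3}$.
\end{proof}

\subsection{True hits}
Let $\mu$ be stationary, $U\sim\mu$, and $\omega+1\sim g_{1+\tau_\eta}$. With $U$, $\omega$ and the two channels independent, define
\[
\X(\mu,\vartheta,\eta)=\E X(W_\vartheta U,\,W_\eta\sigma^\omega U).
\]
This will be the mean score of a correctly aligned block. It is jointly continuous in its arguments, since $X$ depends on finitely many letters. For $n\in\mathbb Z$, also define
\[
\Xi(n)=\E\bigl[F^\vartheta(\sigma^aU)F^\eta(\sigma^{a+n}U)\bigr],
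\]
which does not depend on the choice of $a\ge\max\{0,-n\}$.

\begin{lemma}\label{lem:mean}
Let $Q$ be large in terms of $D$. Suppose that $\eta\in\Gamma_D$, $\tau_\vartheta\le Q$, and
\begin{enumerate}
\item[(i)] $\sum_n\Xi(n)\ge1/Q$ and $\sum_n(1+|n|)|\Xi(n)|\le Q$;
\item[(ii)] $(\mu W_\eta)(F_mF_{m'})=0$ whenever $|m-m'|\ge k_0$.
\end{enumerate}
Then $\X(\mu,\vartheta,\eta)\ge Q^3/2$.
\end{lemma}
\begin{proof}
Let $V=W_\vartheta U$ and $V'=W_\eta\sigma^\omega U$ have pointers $Z$ and $Z'$. Then
$\E[F_m(V)F_{m'}(V')]=\E\,\Xi(\omega+Z'_{m'}-Z_m)$. For $T\le m<B$, it follows that
\[
\E[a_m(V')F_m(V)]=\lambda\sum_n\Xi(n)\,\nu_m(n),
\]
where $\nu_m(n)$ is the expected number of times in $(m-T,m+T]$ at which $Z'$ equals $A:=Z_m+n-\omega$.

For the sequencing channel, $\sum_{j\ge1}\psi(z)^j=\tau_\eta+z/(1-z)$. So the expected number of future visits of $Z'$ to a level $j$ above its present position is $\varrho(j)$, where $\varrho(j)=1$ for $j>0$, $\varrho(0)=\tau_\eta$, and $\varrho(j)=0$ for $j<0$. Since $A$ is independent of $Z'$,
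\[
\nu_m(n)=\E\bigl[\varrho(A-Z'_{m-T})-\varrho(A-Z'_{m+T})\bigr].
\]
The bracket is at most $D$ in absolute value. It equals $1$ unless
\[
|A-m|+|Z'_{m-T}-(m-T)|+|Z'_{m+T}-(m+T)|\ge T.
\]
The left side has mean at most $|n|+O(\sqrt{QB})$, because each step has mean $1$ and variance $2\tau$. Markov's inequality gives $|\nu_m(n)-1|=O((|n|+\sqrt{QB})/T)$. By (i),
\[
\E[a_m(V')F_m(V)]\ge\lambda\bigl(Q^{-1}-O(Q\sqrt{QB}/T)\bigr)=Q^{-15}\bigl(1-O(Q^{-1/2})\bigr).
\]
By (ii), $k_0\E a_m(V')^2\le4k_0^2\lambda^2T=O(Q^{-16})$. Summing over the $B-T$ values of $m$ gives $\X\ge Q^3(1-O(Q^{-1/2}))$.
\end{proof}

\begin{lemma}\label{lem:true}
Let $h$ be an overlap test and let $\B\subset\Gamma$ be a closed axis-parallel unit square. Suppose that $\X(\mu_x,\eta+\phi,\eta)>Q^3/3$ for all $\phi\in\B$, that $L\ge8MB$, and that $G$ is large in terms of $Q,\B,D$. Then there is $b=b(Q)>0$ such that, with probability at least $1-e^{-bN}$ over the reference reads, the average of $\Psi_h^2$ over $\B\cap\Lambda$ is at least $b\min\{1,c\}$.
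\end{lemma}
\begin{proof}
First consider one true overlap. Fix $\phi\in\B$ and $1\le j\le L/4$. Let $U\sim\mu_x$, and let $V'=W_\eta U$ and $V=W_{\eta+\phi}\sigma^jU$ have pointers $Z'$ and $Z$. Let $o_i$ be the first time at which $Z'\ge j+Z_{iB}$.

Positive steps are geometric, so the overshoot at time $o_i$ has the law of $\omega$. The steps after times $iB$ and $o_i$ are fresh, and $U$ is stationary and independent of all the steps. Hence each $X(\sigma^{iB}V,\sigma^{o_i}V')$ has mean $\X(\mu_x,\eta+\phi,\eta)>Q^3/3$. The total score is at most $MB$, so it reaches $MQ^3/4$ with probability at least $Q^3/(12B)$.

By Chebyshev's inequality, the events
\[
Z'_{\lfloor L/2\rfloor}\ge L/4,\qquad Z_{(M-1)B}\le\tfrac32MB,\qquad Z'_{o_0+2MB}-Z'_{o_0}\ge\tfrac32MB
\]
all hold with probability tending to $1$ as $G\to\infty$. They imply \eqref{eq:offsets}. So $V$ hits the read $V'_1\cdots V'_L$ with probability at least $b_0:=Q^3/(24B)$.

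Now put $L'=\min\{\lfloor L/4\rfloor,\lfloor G/N_0\rfloor\}$. Say that a reference read taken from $\sigma^\zeta x$ \emph{covers} the positions $\zeta+1,\dots,\zeta+L'$. Given the reference reads and their origins, let $\pi_z$ be the probability that $W_{\eta+\phi}\sigma^zx$ hits the first reference read covering $z$, with $\phi$ uniform on $\B\cap\Lambda$. Put $\pi_z=0$ if no read covers $z$. The average of $\Psi_h^2$ is at least $Y=G^{-1}\sum_z\pi_z$.

The first read covering $z$ has its origin uniform on $\{z-L',\dots,z-1\}$. Averaging over $z$ and using the bound for one overlap, we get
\[
\E Y\ge b_0\bigl(1-(1-L'/G)^{N_0}\bigr)\ge b_0N_0L'/(2G).
\]
Changing one read changes $Y$ by at most $2L'/G$. By McDiarmid's inequality, $Y\ge b_0N_0L'/(4G)$ with probability at least $1-\exp(-b_0^2N_0/32)$. Finally, $N_0L'/G$ is at least an absolute constant times $\min\{1,c\}$.
\end{proof}

\subsection{Separation in every direction}
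Let $\Omega=\{(\alpha,\tau):\tau\ge D,\ \alpha\ge D+\log(1+\tau)\}$ and $\Omega'=\Omega\cap[0,D']^2$. Then
\begin{equation}\label{eq:Omega}
\Omega'\subset\theta'+\Gamma_{D'}\qquad\text{for every }\theta'\in\Gamma_D.
\end{equation}

\begin{proposition}\label{prop:sep}
There are integers $K,Q_1,Q_2,D'$, constants $t_1,t_2,b,C>0$, and unit squares $\B_1,\B_2$, all depending only on $\delta$ and $D$, with the following property. Let $x$ satisfy (A1), let $\eta\in\Gamma_D$, and let $L\ge C\log G$ with $G$ large. With probability at least $1-4e^{-bN}$, every line through the origin contains a unit vector $\e$ such that, for some $i\in\{1,2\}$,
\begin{align}
\B_i+t\e&\subset\Omega' &&\text{for }0\le t\le t_i+2D,\label{eq:inside}\\
\|\Psi(\cdot+t\e)-\Psi\|_{\B_i}&\ge b\sqrt{\min\{1,c\}} &&\text{for }t_i\le t\le t_i+2D.\label{eq:sep}
\end{align}
\end{proposition}
\begin{proof}
Write $\e=(e_1,e_2)$. Let $\mathcal M$ be the compact set of stationary laws with $\Pr(U_1\ne U_2)\ge\delta$. It contains $\mu_x$. We metrize the weak topology by $\operatorname{dist}=\sum_{j\ge1}2^{-j}\mathrm{TV}_j$, where $\mathrm{TV}_j$ is the total variation distance on the first $j$ letters.

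\emph{Step 1: directions close to the $\tau$-axis.}
Take a large integer $t_2\ge10D$, and set
\[
Q_2=t_2^3,\qquad\B_2=(D+1+\log 3t_2,\ D)+[0,1]^2.
\]
Suppose that $\mu\in\mathcal M$ makes $(\chi(U_i))$ exchangeable for each split. Choose a split with $\Pr(\chi(U_1)\ne\chi(U_2))\ge2\delta/3$. We check Lemma~\ref{lem:mean} for its pair feature, for all $\eta\in\Gamma_D$ and $\vartheta\in\eta+\B_2$. Write $\tau=\tau_\vartheta\le2D+1$ and $\tau'=\tau_\eta$.

By de Finetti's theorem, $\chi(U_a)=\rho+\epsilon_a$, where, given the random variable $\rho$, the $\epsilon_a$ are i.i.d.\ with mean $0$ and variance $1-\rho^2$. The choice of split gives $\E(1-\rho^2)\ge4\delta/3$, so $\E(1-\rho^2)^2\ge\delta^2$. By \eqref{eq:f},
\[
Y_a:=\chi(U_a)\sum_nf_\tau(n)\chi(U_{a+n})=(\rho+\epsilon_a)\sum_nf_\tau(n)\epsilon_{a+n}.
\]
Define $Y'_a$ in the same way with $\tau'$, and set $f_\tau(n)=0$ for $n\le0$. Then
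\[
\E[Y_aY'_{a+j}]=\mathbf 1_{\{j=0\}}\,\E(1-\rho^2)^2\,\langle f_\tau,f_{\tau'}\rangle+\E[\rho^2(1-\rho^2)]\sum_nf_\tau(n+j)f_{\tau'}(n).
\]
The second term sums to zero over $j$. Since $(P_\tau)$ is a symmetric semigroup, $\langle f_\tau,f_{\tau'}\rangle=\|f_{(\tau+\tau')/2}\|_2^2$. By \eqref{eq:f}, this is bounded below by a positive constant depending only on $D$. So \eqref{eq:F2} gives
\[
\sum_n\Xi(n)=\gamma_\vartheta^2\gamma_\eta^2\,\E(1-\rho^2)^2\,\langle f_\tau,f_{\tau'}\rangle\ge b'(\delta,D)\,t_2^{-2}\ge1/Q_2
\]
for large $t_2$. The sequences $g_{1+\tau},g_{1+\tau'},|f_\tau|,|f_{\tau'}|$ have first moments bounded in terms of $D$, because row $m$ of $P_\tau$ has mean $m+\tau$. Hence $\sum_n(1+|n|)|\Xi(n)|$ is also bounded in terms of $D$, and (i) holds. By \eqref{eq:prod}, the four-point correlations of $\mu W_\eta$ do not depend on the gaps. Since $\sum_mf(m)=0$, (ii) holds too. Fix $t_2$ large enough for these bounds and for Lemmas~\ref{lem:false} and~\ref{lem:mean}.

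Let $\mathcal N_2$ be the set of $\mu\in\mathcal M$ for which some pair feature satisfies $\X(\mu,\eta+\phi,\eta)>Q_2^3/3$ for all $(\eta,\phi)\in\Gamma_D\times\B_2$. This set is open in $\mathcal M$, and we have shown that it contains every law whose three splits are exchangeable. By Lemma~\ref{lem:rigid}(a), the quantity
\begin{equation}\label{eq:dist}
\operatorname{dist}\bigl(\mu W_{\eta+\phi},\ \mu W_{\eta+\phi+t\e}\bigr)
\end{equation}
is positive for $\e=(0,1)$ on the compact set where $\mu\in\mathcal M\setminus\mathcal N_2$, $\eta\in\Gamma_D$, $\phi\in\B_2$ and $t\in[t_2,t_2+2D]$.

If $|e_1|\le1/(2t_2)$, $e_2>0$ and $0\le t\le t_2+2D$, then every point of $\B_2+t\e$ has $D\le\tau\le3t_2-1$ and $\alpha\ge D+\log3t_2$. So it lies in $\Omega$. By uniform continuity, there is $\varepsilon_0\in(0,1/(2t_2)]$ such that \eqref{eq:dist} is bounded away from zero on the same compact set for all unit vectors with $|e_1|\le\varepsilon_0$ and $e_2>0$. We call these directions \emph{type 2}.

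For a type 2 direction and $t\in[t_2,t_2+2D]$, the parameter $\eta+\phi+t\e$ has $1+\tau\ge t_2$. By \eqref{eq:F2}, it satisfies the hypothesis of Lemma~\ref{lem:false} for every pair feature.

\emph{Step 2: the remaining directions.}
Call a unit vector \emph{type 1} if $e_1\ge\varepsilon_0$. Every line through the origin contains a unit vector of type 1 or type 2. Take a large integer $t_1\ge10D$ with $e^{-\varepsilon_0t_1}\le t_1^{-27}$, and set
\[
Q_1=t_1^3,\qquad\B_1=(D+\log3t_1,\ t_1+3D)+[0,1]^2.
\]
For a type 1 direction and $0\le t\le t_1+2D$, every point of $\B_1+t\e$ has $D\le\tau\le3t_1-1$ and $\alpha\ge D+\log3t_1$, so it lies in $\Omega$. If also $t\ge t_1$ and $\phi\in\B_1$, then $\eta+\phi+t\e$ has $\gamma\le Q_1^{-9}$. By \eqref{eq:F1}, Lemma~\ref{lem:false} applies there to the letter feature.

Suppose that $\E[\chi_1(U_i)\chi_1(U_j)]=0$ for all $i\ne j$, and let $\vartheta\in\eta+\B_1$. By \eqref{eq:F1}, $\Xi$ is $\gamma_\vartheta\gamma_\eta$ times the law of a difference of two independent geometric variables. Therefore
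\[
\sum_n\Xi(n)=\gamma_\vartheta\gamma_\eta\ge\frac{e^{-3D-1}}{3t_1},\qquad\sum_n(1+|n|)|\Xi(n)|\le3+\tau_\vartheta+\tau_\eta\le3t_1 .
\]
So hypothesis (i) of Lemma~\ref{lem:mean} holds for large $t_1$, and (ii) follows from \eqref{eq:prod}.

Fix such a $t_1$. Define the open set $\mathcal N_1$ as we defined $\mathcal N_2$, using the letter feature, $Q_1$ and $\B_1$. By Lemma~\ref{lem:rigid}(b) and compactness, \eqref{eq:dist} is bounded away from zero for $\mu\in\mathcal M\setminus\mathcal N_1$, $\eta\in\Gamma_D$, $\phi\in\B_1$, $t\in[t_1,t_1+2D]$ and $\e$ of type 1.

\emph{Step 3: conclusion.}
Choose $D'$ large enough for \eqref{eq:inside}. Let $2\varepsilon_1>0$ be a lower bound for \eqref{eq:dist} in both steps, and choose $K$ with $2^{-K}\le\varepsilon_1$. Let $\e$ have type $i$, and let $t\in[t_i,t_i+2D]$. The square $\B_i$ contains at least $G^4$ grid points, so $\|\cdot\|_{\B_i}$ is at least the root mean square over them.

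Suppose first that $\mu_x\notin\mathcal N_i$. For every $\phi\in\B_i$, the two laws in \eqref{eq:dist} with $\mu=\mu_x$ then have $\mathrm{TV}_K\ge\varepsilon_1$. The Euclidean distance between the square roots of two probability vectors is at least their total variation distance. So the word tests give \eqref{eq:sep}.

Suppose instead that $\mu_x\in\mathcal N_i$. Then Lemma~\ref{lem:true} applies on $\B_i$ to one of the overlap tests $h$, while Lemma~\ref{lem:false} gives $\Psi_h(\phi+t\e)\le G^{-3/2}$. On the event in Lemma~\ref{lem:true}, the left side of \eqref{eq:sep} is at least $\sqrt{b(Q_i)\min\{1,c\}}-G^{-3/2}$. This suffices because $c\ge1/G$. There are at most four such events, and they do not depend on $\e$ or $t$.
\end{proof}

\subsection{Sampling error}
Overlapping reads of $y$ share their mutations. The next lemma controls this dependence. We set $\mu_y(H)=0$ if $y$ is empty.

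\begin{lemma}\label{lem:sample}
Let the mutation channel $W$ satisfy (A2); it need not be balanced. If $H:\A^{\ell'}\to[0,1]$ and $\ell'=O(\log G)$, then
\[
\E\Bigl(\sqrt{\mu_y(H)}-\sqrt{(\mu_xW)(H)}\Bigr)^2=O\Bigl(\frac{\log G}{G}\Bigr).
\]
\end{lemma}
\begin{proof}
The string $y$ consists of $G$ independent blocks. Their lengths $\beta_z$ have mean $1/\kappa$ and exponential tails, and each is positive with probability at least $\delta$. Choose $m=O(\log G)$ so that $m$ consecutive blocks have total length at least $\ell'$ with probability at least $1-G^{-3}$.

Let $H_{z,j}$ be the value of $H$ on the $\ell'$ letters following letter $j$ of block $z$. Set it to zero if $\beta_z<j$, or if those letters extend beyond block $z+m$. Given $\beta_z\ge j$, the letters that follow, up to block $z+m$, are generated as in $W\sigma^zx$, whatever the value of $j$. Hence
\[
\E H_{z,j}=\Pr(\beta_z\ge j)\,b_z,\qquad |b_z-\E H(W\sigma^zx)|\le G^{-3},
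\]
for some $b_z$ that does not depend on $j$.

Put $S_z=\sum_jH_{z,j}$ and $Y=(\kappa/G)\sum_zS_z$. Then $\E S_z=b_z/\kappa$, so $\E Y$ is within $G^{-3}$ of $(\mu_xW)(H)$. Also $S_z^2\le2\sum_jjH_{z,j}$, so $\E S_z^2=O(b_z)$. Each $S_z$ is independent of those more than $m$ places away. Thus $\Var Y=O(m/G)\,\E Y$, and \eqref{eq:sqrt} gives $\E(\sqrt Y-\sqrt{\E Y})^2=O(m/G)$.

With probability at least $1-G^{-2}$, every $m$ consecutive blocks have total length at least $\ell'$. In that case $Y=(\kappa|y|/G)\mu_y(H)$, and so
\[
\bigl(\sqrt Y-\sqrt{\mu_y(H)}\bigr)^2\le(\kappa|y|/G-1)^2,
\]
which has mean $O(1/G)$. Otherwise the left side is at most $1+\kappa|y|/G$, and this case contributes $O(1/G)$ by the Cauchy--Schwarz inequality.
\end{proof}

Obtain $\theta^\circ\in\Gamma_D\cap\Lambda$ from $\theta$ by rounding $\alpha$ up and $\tau$ down. We claim that, given the reference reads, and uniformly over the grid points $\phi$,
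\begin{equation}\label{eq:noise}
\E|\widehat\Psi_x(\phi)-\Psi(\phi)|^2+\E|\widehat\Psi_y(\phi)-\Psi(\theta^\circ+\phi)|^2=O\Bigl(\frac1N+\frac{\log G}{G}\Bigr).
\end{equation}
Given $y$, each success frequency is an average of $N_0$ i.i.d.\ indicators. By \eqref{eq:sqrt}, replacing it by its conditional mean costs at most $1/N_0$. The steps have exponential tails, so a read runs out with probability at most $G^{-2}$ once $L\ge C\log G$. This proves the claim for $x$.

For $y$, the conditional mean is within $O(G^{-2})$ of $\mu_y(H)$, where
\[
H(u)=\Pr\bigl(h(W_{\eta+\phi}u)=1,\ Z_\ell\le\ell'\bigr)
\]
and $\ell'=O(\log G)$ is large enough. By Lemma~\ref{lem:comp}, $(\mu_xW_\theta)(H)$ is within $G^{-2}$ of $\Psi_h(\theta+\phi)^2$. Replacing $\theta$ by $\theta^\circ$ changes this by $O(\ell G^{-2})$, since only $\ell$ steps matter. Lemma~\ref{lem:sample} now gives \eqref{eq:noise}, as the number of tests is a constant.

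\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Put
\[
\mathcal E=\|\widehat\Psi_x-\Psi\|_{\Gamma_{D+D'}}+\|\widehat\Psi_y-\Psi(\theta^\circ+\cdot)\|_{\Gamma_{D'}}.
\]
By \eqref{eq:noise}, $\E\mathcal E^2=O(1/N+(\log G)/G)$. The criterion in \eqref{eq:est} is at most $\mathcal E$ at $\theta^\circ$, and hence also at $\widehat\theta$. Therefore
\[
\|\Psi(\widehat\theta+\cdot)-\Psi(\theta^\circ+\cdot)\|_{\Gamma_{D'}}\le2\mathcal E.
\]
By \eqref{eq:Omega}, both choices of sign in $\Delta=\pm(\widehat\theta-\theta^\circ)\in\Lambda$ satisfy
\begin{equation}\label{eq:onestep}
\|\Psi(\cdot+\Delta)-\Psi\|_{\Omega'}\le2\mathcal E.
\end{equation}

Suppose that the event in Proposition~\ref{prop:sep} holds and that $\Delta\ne0$. Choose the sign and the index $i$ that the proposition gives for $\e=\Delta/|\Delta|$. Put $m=\lceil t_i/|\Delta|\rceil$. Since $|\Delta|\le2D$, we have $t_i\le m|\Delta|\le t_i+2D$. By \eqref{eq:sep}, the triangle inequality, \eqref{eq:inside} and \eqref{eq:onestep},
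\[
b\sqrt{\min\{1,c\}}\le\|\Psi(\cdot+m\Delta)-\Psi\|_{\B_i}\le\sum_{j=0}^{m-1}\|\Psi(\cdot+\Delta)-\Psi\|_{\B_i+j\Delta}\le2m\mathcal E.
\]
Hence $|\Delta|\le(t_i+2D)/m=O(\mathcal E/\sqrt{\min\{1,c\}})$. Off that event we use $|\Delta|\le2D$. Altogether,
\[
\E|\widehat\theta-\theta|^2=O\left(\frac{1/N+(\log G)/G}{\min\{1,c\}}+e^{-bN}+G^{-4}\right).
\]
The last two terms are $O(1/N)$. If $c\ge1$, the first term has the required order. If $c<1$, then $(\log G)/G\le L/G<1/N$, so the first term is $O(G/(N^2L))$. Finally, the map from $\theta$ to $(p,d)$ is Lipschitz on $[0,D]^2$.
\end{proof}

\subsection{Unequal insertion and deletion rates}
\begin{theorem}\label{thm:three}
Assume (A1)--(A3), with a mutation channel that need not be balanced. Suppose that $|x|$, $|y|$ and the sequencing indel rate are known; the sequencing substitution rate may be unknown. There are $C=C(\delta)$ and a polynomial-time estimator of $(p,d,\iota)$ whose mean squared error is at most the right side of \eqref{eq:main} whenever $G,N\ge2$ and $C\log G\le L\le G$.
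\end{theorem}
\begin{proof}
Let the mutation channel be $(\gamma,\tau,\kappa)$, so that $\kappa\in[\delta,1/\delta]$. Suppose first that $\kappa$ is known. Before each re-mutation of a query read of $y$, pass it through the channel $(\gamma_0,\tau_0,1/\kappa)$, where $\tau_0=2/\delta^2$ and $\gamma_0$ is a small constant. For small $\gamma_0$ this is a valid channel, and its insertion rate $\iota_0$ satisfies $2\gamma_0\le1-\iota_0\le1/2$.

By Lemma~\ref{lem:comp}, mutation, sequencing and this channel compose to $W_{\eta+\theta^*}$, where
\[
\theta^*=\bigl(-\log(\gamma\gamma_0),\ \tau+(\kappa-1)\tau_\eta+\kappa\tau_0\bigr).
\]
The second coordinate is nonnegative and bounded. Taking $\gamma_0$ small and then enlarging $D$, we have $\theta^*\in\Gamma_D$. The proof of \eqref{eq:noise} applies with $\theta^*$ in place of $\theta$: we include the added channel in the definition of $H$, and Lemma~\ref{lem:sample} does not require balance.

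Now replace $1/\kappa$ by $1/\widehat\kappa=|y|/G$, clipped to $[\delta,1/\delta]$. Then $\E(\widehat\kappa-\kappa)^2=O(1/G)$. A step of the added channel depends on $\kappa$ only through the probabilities $\iota_0$ and $1-\iota_0-\gamma_0$, which are bounded away from zero. So, given $y$, the laws of $O(\log G)$ steps under $\kappa$ and $\widehat\kappa$ have squared Hellinger distance $O((\widehat\kappa-\kappa)^2\log G)$. Up to a truncation error $O(G^{-2})$, this bounds the squared change in the square root of each success probability. Thus \eqref{eq:noise} still holds.

The proof of Theorem~\ref{thm:main} now gives an estimate of $\theta^*$ with the stated error. Since $\tau_\eta$ is known, \eqref{eq:coords} expresses $(p,d,\iota)$ as a Lipschitz function of $(\theta^*,\kappa)$, after clipping to the ranges allowed by (A2).
\end{proof}

\begin{corollary}
Under (A1) and (A2), the rates $(p,d,\iota)$ can be estimated with mean squared error $O((\log G)/G)$ from the $k$-mer count tables of $x$ and $y$, where $k=\lceil C\log G\rceil$.
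\end{corollary}
\begin{proof}
The tables determine both lengths, and they let us draw $G$ error-free reads of length $k$ from each string. Apply Theorem~\ref{thm:three}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Let $\mathcal R(G,N,L)$ be the minimax value of $\E[(\widehat p-p)^2+(\widehat d-d)^2]$ under (A1)--(A3) with balanced mutation, for $1\le L\le G$.

\begin{theorem}\label{thm:lower}
As $G\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] $\mathcal R$ is at least a constant times $\min\{1,\ G/(NL)^2+1/G\}$.
\item[(b)] If $L=o(G)$ and $N^2L=O(G)$, then $\mathcal R$ is bounded away from zero.
\item[(c)] If $N4^L=o(G)$, then $\mathcal R$ is bounded away from zero.
\item[(d)] For $x=\mathrm{AA}\cdots\mathrm A$, which violates (A1), there is no consistent estimator of $d$, whatever $N$ and $L$ are.
\end{enumerate}
\end{theorem}
\begin{proof}
We use error-free reads. For (a)--(c), take $d=0$ and draw $x$ uniformly; it satisfies (A1) with probability $1-o(1)$. We apply Le Cam's two-point method \cite{tsybakov} to rates $p_0,p_1\in[1/8,1/4]$. If the two laws of the data have total variation distance bounded away from $1$, then $\mathcal R$ is at least a constant times $(p_1-p_0)^2$.

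(a) Reveal the origins of all reads. Only positions seen in both genomes then carry information about $p$, and their expected number is at most $G\min\{1,c\}^2$. The Kullback--Leibler divergence is therefore $O((p_1-p_0)^2G\min\{1,c\}^2)$. Take $(p_1-p_0)^2$ to be a small multiple of $\min\{1,1/(G\min\{1,c\}^2)\}$.

(b) Here $c^2=(N^2L/G)(L/G)\to0$. With probability at least $(1-2c)^N\ge\exp(-4N^2L/G)$, no position is seen in both genomes. On this event the law of the data does not depend on $p$.

(c) In a uniform circular string with $L\le G/2$, two windows at distinct positions agree with probability $4^{-L}$. So the $\chi^2$-divergence of its $L$-mer frequencies from the uniform law has mean at most $4^L/G$. Each of $x$ and $y$ is uniform. By convexity, the data have Kullback--Leibler divergence at most $2N4^L/G$ from independent uniform reads, for every $p$.

(d) Take two balanced channels with the same $\gamma$, different $d$, and $p,d>0$. Given $|y|$ and the number of nonempty blocks, all sequences of nonempty block lengths are equally likely. After a uniform rotation, the block starts therefore form a uniform subset of their size. The copied letters are an independent thinning of this subset. It follows that the law of the reads, given $|y|$ and the number of copied letters, does not depend on the channel.

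This pair of counts is a sum of $G$ i.i.d.\ vectors with mean $(1,\gamma)$ under both channels. The vectors have finite covariance and take the values $(0,0)$, $(1,0)$ and $(1,1)$ with positive probability. By the lattice local limit theorem, the total variation distance between the two laws of the sum tends to that between two nondegenerate centered Gaussians, which is less than $1$.
\end{proof}

Since $2/(NL)\le G/(NL)^2+1/G$, part (a) shows that Theorem~\ref{thm:main} determines $\mathcal R$ within a factor $O(L)$. This factor is $O(\log G)$ for reads of logarithmic length. For $C\log G\le L=o(G)$, part (b) and Theorem~\ref{thm:main} show that $\mathcal R\to0$ if and only if $N^2L/G\to\infty$. Part (c), with $N=\lceil G^{2/3}\rceil$, shows that \eqref{eq:main} fails for $L=o(\log G)$.

\section{Conclusion and Future Work}\label{sec:conc}
Under (A1)--(A3), and with reads of length at least $C\log G$, substitution and balanced indel rates can be estimated without knowing the sequencing error rates. Reads of length $o(G)$ are needed in the same order of number, $\sqrt{G/L}$, for the worst genome as for a random one, at any fixed small error. Suitable versions of the short-word and long-word approaches of \cite{rk} complement each other: where word frequencies cannot see a change in the rates, an overlap test can.

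The result has three limitations. First, the constants are not explicit, and those built into the overlap tests are very large, so the estimator is not a practical tool as it stands. Second, for long reads a factor of order $L$ can remain between the upper and lower bounds. Third, Theorem~\ref{thm:three} needs the ratio of the genome lengths and the sequencing indel rate. Unbalanced channels dilate the argument of $J_\mu$ as well as translating it, and they do not commute. We do not know whether all three rates can be recovered from $O(\sqrt{G/L})$ reads when that ratio is unknown.

\end{document}
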